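# Angular Covariance: A Short Proof of the Sharp Fourth-Tensor Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quartic interaction between two groups of variables is at most cubic in each group. We use this observation to give a short proof of He's sharp, dimension-independent covariance bound for the trace-free fourth tensor of an angular watermark. Splitting off one carrier block reduces the problem to moment inequalities, and these follow by evaluating a nonnegative cosine polynomial at four points. No Hermite expansion, Gram matrix or cumulant calculation is required. The argument recovers the exact constant, its attainment with two or more blocks, and the covariance under the uniform law. Its central variance inequality holds for every polynomial of degree at most four.

**Keywords:** Latent watermarking · Tensor covariance · Hoeffding decomposition · Nonnegative polynomials

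## 1 Introduction

An angular watermark stores bits in the relative phases of Gaussian coordinate pairs. He [1] showed that an observer without the key can certify a candidate's overlap with the hidden carrier subspace. The statistical core of that certificate is a sharp bound on the covariance of a fourth-order tensor [1, Theorem 4]. It says that marking increases the variance in any tensor direction by at most $(1+|c|)^2$, where $c$ measures the angular signal. The factor does not depend on the dimension or the number of blocks.

We give a simpler proof, which also explains why the factor is a square. A variance of a quartic involves eighth moments, but the interaction between one block and all remaining coordinates involves only sixth moments on each side. Replacing either side by a Gaussian costs one factor $1+|c|$.

**Observation model.** We use the exact model of [1], restated in Section 2. The key is fixed, the payload consists of independent fair signs, and the observer sees a unit direction.

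**Contributions.** First, we prove all three assertions of [1, Theorem 4] with unchanged constants (Theorem 1). Second, we extend the underlying Gaussian variance comparison from fourth Hermite chaos to all polynomials of degree at most four (Proposition 1). This larger class is closed under averaging out a block, so the proof is a direct induction.

**Scope and reading guide.** Section 2 proves two elementary facts about the angular law. Section 3 proves the theorem. Section 4 shows that the variance comparison fails in degree five. We assume no result from [1]. The only outside inputs are the polar decomposition of a standard Gaussian vector and Isserlis' moment formula.

**Relation to earlier work.** The model and the theorem are He's, and the proof in [1, Appendix D] is the only earlier one we know. It expands a quartic into five types of Hermite products and bounds the local Gram matrices in degrees one through four. One coupling survives, whose norm is computed from the fourth cumulant tensor. Our argument replaces these steps (Table 1). The passage to the sphere and the extremal polynomial are taken from [1] and reproved here.

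He also proves a comparison for nonnegative polynomials of degree six on the sphere [1, Lemma 1], which is used there for a separate recovery theorem. Our Lemma 2(ii) is a Euclidean form of its upper bound and uses the same idea: low degree leaves few harmonics, and positivity controls their coefficients. The new point is that this comparison, together with a one-block variant, implies the sharp covariance bound.

The splitting is the two-factor decomposition of Hoeffding and Efron–Stein [2,3]. Replacing one independent input at a time is Lindeberg's method, applied to polynomials in [4]. Removing a variable to lower a degree is familiar from the inductive proof of Bonami's lemma [5, Section 9.1]. Coefficient bounds for nonnegative cosine polynomials are classical [6]. Glazer and Mikulincer [7] also study tensor covariances through variances of polynomials, with dimension-free lower bounds as their main aim.

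**Table 1.** Ingredients of the two proofs of the upper bound.

| Step | He [1] | This paper |
|---|---|---|
| Decomposition | Five Hermite degree types | One split $F=A+B+C$ |
| Moment input | Gram bounds in four degrees | One three-term cosine polynomial |
| $(3,1)$–$(1,3)$ coupling | Cumulant tensor and its flattening norm | No separate estimate |
| Passage to the sphere | Independent radius | The same |

## 2 The angular law and its low-degree moments

Fix $b\ge1$, $p>4b$ and $a\ge0$. The main results of [1] take $a\le1/2$, but we do not need this restriction. Identify $\mathbb R^4$ with $\mathbb C^2$ and let $Z=(Z_1,\dots,Z_b,W)\in\mathbb R^p$, where

$$
Z_j=\bigl(R_je^{i\Theta_j},\ iS_jT_je^{i(\Theta_j+D_j)}\bigr),\qquad W\sim N(0,I_{p-4b}). \tag{1}
$$

Here $R_j,T_j\sim\chi_2$, the angle $\Theta_j$ is uniform on the circle, $S_j$ is a fair sign, and $D_j$ is uniform on $[-\pi a,\pi a]$. These variables and $W$ are mutually independent. We call the $Z_j$ *blocks* and $W$ the *bulk*. The observation is $q=OZ/\|Z\|$, where the key $O$ is a fixed orthogonal matrix. Throughout, $G\sim N(0,I_p)$ is independent of $Z$.

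Put $c=\sin(2\pi a)/(2\pi a)$, with $c=1$ and $D_j=0$ when $a=0$. Then

$$
\mathbb E\cos2D_j=c,\qquad \mathbb E\cos4D_j=c\cos(2\pi a). \tag{2}
$$

### 2.1 Length and direction

**Lemma 1 (Independent radius).** *The length $\|Z\|$ has law $\chi_p$ and is independent of $Z/\|Z\|$.*

*Proof.* The corresponding statement for $G$ is standard. Replacing each of the first $2b$ coordinate pairs by its length is a norm-preserving, positively homogeneous map. It sends $G$ to a copy of $\rho=(R_1,T_1,\dots,R_b,T_b,W)$. Hence $\|\rho\|\sim\chi_p$ is independent of $\rho/\|\rho\|$. Now $\|Z\|=\|\rho\|$, while $Z/\|Z\|$ is a function of $\rho/\|\rho\|$ and of the angles and signs, which are independent of $\rho$. ∎

### 2.2 What positivity controls

**Lemma 2 (Moment comparison).** *Let $f$ be a real polynomial on $\mathbb R^p$.*

*(i) If $\deg f\le3$, then $\mathbb Ef(Z)=\mathbb Ef(G)$.*

*(ii) If $f\ge0$ and $\deg f\le6$, then $\mathbb Ef(Z)\le(1+|c|)\,\mathbb Ef(G)$.*

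*(iii) If $f\ge0$, $\deg f\le8$, and $f$ involves only the four coordinates of one block, then $\mathbb Ef(Z)\le(1+2|c|)\,\mathbb Ef(G)$.*

*Proof.* For any symmetric real random variable $D$, let $Z^D$ be the vector (1) with the $D_j$ replaced by independent copies of $D$. On one block $(z,w)$ of $Z^D$,

$$
z^\alpha\bar z^\beta w^\gamma\bar w^\delta
=R^{\alpha+\beta}T^{\gamma+\delta}(iS)^n e^{i(\ell+n)\Theta}e^{inD},
\qquad \ell=\alpha-\beta,\quad n=\gamma-\delta .
$$

Averaging over $S$ and $\Theta$ gives zero unless $n=-\ell=2k$ for an integer $k$. In that case the monomial has degree at least $4|k|$, and its mean is a fixed multiple of $\mathbb E\cos2kD$. By independence, $\mathbb Ef(Z^D)$ is therefore a fixed linear combination of the products

$$
\prod_{j=1}^b\mathbb E\cos2k_jD,\qquad 4\sum_j|k_j|\le\deg f,
$$

where $k_j=0$ for every block absent from $f$. In each of the three cases this gives

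$$
\mathbb Ef(Z^D)=f_0+f_1\,\mathbb E\cos2D+f_2\,\mathbb E\cos4D, \tag{3}
$$

with real coefficients that do not depend on the law of $D$. Moreover, $f_1=f_2=0$ in (i), and $f_2=0$ in (ii).

If $D$ is uniform on $[-\pi,\pi]$, the $2b$ phases are independent and uniform, so $Z^D$ is standard Gaussian. Thus $f_0=\mathbb Ef(G)$, which proves (i). By (2),

$$
\mathbb Ef(Z)\le f_0+|c|\,(|f_1|+|f_2|). \tag{4}
$$

Now suppose $f\ge0$. Taking $D=\pm t$ with equal probabilities in (3) shows that $f_0+f_1\cos2t+f_2\cos4t\ge0$ for every $t$. The choices $t=0,\pi/2$ and $t=\pi/6,\pi/3$ give, respectively,

$$
|f_1|-f_2\le f_0,\qquad |f_1|+f_2\le2f_0 .
$$

If $f_2=0$, the first inequality and (4) prove (ii). Since $f_0\ge0$, the two together give $|f_1|+|f_2|\le2f_0$, and (4) proves (iii). ∎

## 3 The sharp covariance bound

Let $\mathcal H_4$ be the space of symmetric trace-free fourth-order tensors on $\mathbb R^p$, with the Frobenius inner product. Write $\Pi_4$ for the orthogonal projection onto it, and set

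$$
H(q)=p(p+2)\,\Pi_4(q^{\otimes4}),\qquad \kappa_p=\frac{24p(p+2)}{(p+4)(p+6)} .
$$

**Theorem 1 (He [1, Theorem 4]).** *For every key $O$, as operators on $\mathcal H_4$,*

$$
\operatorname{Cov}(H(q))\preceq(1+|c|)^2\kappa_pI .
$$

*If $b\ge2$, then $\|\operatorname{Cov}(H(q))\|_{\rm op}=(1+|c|)^2\kappa_p$. If $q$ is instead uniform on the sphere, then $\operatorname{Cov}(H(q))=\kappa_pI$.*

We first compare $Z$ with $G$ and then normalize.

### 3.1 Splitting off one block

**Proposition 1 (Quartic variance comparison).** *Every real polynomial $F$ on $\mathbb R^p$ of degree at most four satisfies*

$$
\operatorname{Var}F(Z)\le(1+|c|)^2\operatorname{Var}F(G).
$$

*Proof.* We induct on the number of blocks that appear in $F$. If there are none, $F$ depends only on the Gaussian bulk and the two variances are equal.

Otherwise, let $x$ denote one of these blocks and let $y$ denote all other coordinates. Write $Z=(X,Y)$ and $G=(X',Y')$ accordingly. Subtract a constant so that $\mathbb EF(G)=0$, and define

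$$
A(x)=\mathbb EF(x,Y'),\qquad B(y)=\mathbb EF(X',y),\qquad C(x,y)=F(x,y)-A(x)-B(y).
$$

These polynomials have degree at most four. We have $\mathbb EA(X')=\mathbb EB(Y')=0$, and hence

$$
\mathbb EC(x,Y')=\mathbb EC(X',y)=0\qquad\text{for all }x,y. \tag{5}
$$

A term of $F$ of degree four in $x$ cannot involve $y$. It therefore appears unchanged in $A$ and cancels from $C$. Likewise, a term of degree four in $y$ cancels against $B$. Thus **$C$ has degree at most three in $x$ and at most three in $y$.**

By Lemma 2(i), equation (5) also holds with $X,Y$ in place of $X',Y'$. Under both laws, then, $C$ is uncorrelated with $A$ and $B$, while $A$ and $B$ are independent. So under both laws

$$
\operatorname{Var}F=\operatorname{Var}A+\operatorname{Var}B+\mathbb EC^2 . \tag{6}
$$

We compare the three terms. Lemma 2(iii) gives

$$
\operatorname{Var}A(X)\le\mathbb EA(X)^2\le(1+2|c|)\,\mathbb EA(X')^2\le(1+|c|)^2\operatorname{Var}A(X').
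$$

Fewer blocks appear in $B$ than in $F$, so induction gives

$$
\operatorname{Var}B(Y)\le(1+|c|)^2\operatorname{Var}B(Y').
$$

Finally, $C^2$ is nonnegative and has degree at most six in each of $x$ and $y$. Apply Lemma 2(ii) first with $y$ fixed and then with $x$ fixed:

$$
\mathbb EC(X,Y)^2\le(1+|c|)\,\mathbb EC(X',Y)^2\le(1+|c|)^2\,\mathbb EC(X',Y')^2 .
$$

Adding the three bounds and using (6) completes the induction. ∎

### 3.2 Radial transfer and equality

*Proof (of Theorem 1).* The isometry $O^{\otimes4}$ preserves $\mathcal H_4$ and commutes with $\Pi_4$, so we may take $O=I$. Fix a unit tensor $M\in\mathcal H_4$ and put $F(x)=\langle M,x^{\otimes4}\rangle$. Then $\langle M,H(q)\rangle=p(p+2)F(q)$.

Isserlis' formula [8] states that $\mathbb E[G_{i_1}\cdots G_{i_{2k}}]$ is the sum, over all pairings of $\{1,\dots,2k\}$, of $\prod_{\{r,s\}}\delta_{i_ri_s}$, with the product taken over the pairs. A pairing that joins two indices of the same copy of $M$ takes a trace and contributes zero. Hence

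$$
\mathbb EF(G)=0,\qquad \operatorname{Var}F(G)=4!\,\|M\|_F^2=24 .
$$

Let $V$ be either $Z$ or $G$, and write $V=L\omega$ with $L=\|V\|$. By Lemma 1 and homogeneity,

$$
\operatorname{Var}F(V)=\mathbb EL^8\,\operatorname{Var}F(\omega)+\operatorname{Var}(L^4)\,\bigl(\mathbb EF(\omega)\bigr)^2 .
$$

The last term is nonnegative, and it vanishes when $\mathbb EF(V)=\mathbb EL^4\,\mathbb EF(\omega)$ is zero. Since $\mathbb EL^8=p(p+2)(p+4)(p+6)$, we obtain

$$
\operatorname{Var}\langle M,H(\omega)\rangle\le\kappa_p\,\frac{\operatorname{Var}F(V)}{\operatorname{Var}F(G)},
\qquad\text{with equality if }\mathbb EF(V)=0. \tag{7}
$$

Taking $V=G$ proves the assertion about the uniform law. Taking $V=Z$ and using Proposition 1 proves the upper bound.

For sharpness, let $b\ge2$. Define $h(z,w)=\operatorname{Im}(\bar zw)$ if $c\ge0$, and $h(z,w)=\operatorname{Re}(\bar zw)$ if $c<0$. On the block $Z_j$ we have $\bar zw=iS_jR_jT_je^{iD_j}$, and $\mathbb ER_j^2T_j^2=4$. Thus $h(Z_j)$ has mean zero and second moment $2(1+|c|)$. On a Gaussian block, $h$ has mean zero and second moment $2$.

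Consider $h(z_1,w_1)\,h(z_2,w_2)$. Each of its monomials contains four distinct real coordinates, so its symmetric coefficient tensor is trace-free. Normalize this tensor to obtain $M$. Independence of the two blocks gives $\mathbb EF(Z)=0$ and

$$
\operatorname{Var}F(Z)/\operatorname{Var}F(G)=(1+|c|)^2 .
$$

The equality case of (7) now gives $\operatorname{Var}\langle M,H(q)\rangle=(1+|c|)^2\kappa_p$. ∎

## 4 Limitations and conclusion

The sharp constant comes from two applications of a degree-six inequality, one on each side of a split. Because the constant is unchanged, the overlap certificate of [1, Theorem 5] is unchanged as well. That certificate still uses the fourth cumulant tensor to identify its signal, but the covariance bound no longer needs it.

When $c\ne0$, Proposition 1 has no dimension-independent analogue in degree five. Let $g(z,w)=\operatorname{Re}[(\bar zw)^2]$, which is up to scale the quartic of [1, Appendix E.4]. Then $g(Z_j)=-R_j^2T_j^2\cos2D_j$ has mean $-4c$. On a Gaussian block, $g$ has mean zero and second moment $32$. For the quintic $F(Z)=W_1\sum_jg(Z_j)$ it follows that

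$$
\frac{\operatorname{Var}F(Z)}{\operatorname{Var}F(G)}\ge\frac{16c^2b^2}{32b}=\frac{bc^2}{2},
$$

which is unbounded in $b$.

Like the original proof, ours relies on independent blocks, fair signs and a Gaussian bulk. It makes no claim about repeated payloads or noisy image inversion.

## References

1. He, B.: Angular Watermarking: Sharp Leakage Bounds and Public Subspace Validation. Manuscript, Southeast University.
2. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19(3), 293–325 (1948).
3. Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Statist. 9(3), 586–596 (1981).
4. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: Invariance and optimality. Ann. of Math. 171(1), 295–341 (2010).
5. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014).
6. Fejér, L.: Über trigonometrische Polynome. J. Reine Angew. Math. 146, 53–82 (1916).
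7. Glazer, I., Mikulincer, D.: Anti-concentration of polynomials: Dimension-free covariance bounds and decay of Fourier coefficients. arXiv:2108.04268 (2021).
8. Isserlis, L.: On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. Biometrika 12, 134–139 (1918).
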